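# Limit Laws for Most Influential Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a few observations can overturn a regression result. To judge whether such influence is excessive, one needs the distribution of the largest change attainable by deleting $k$ of $N$ observations. Konrad and Kuschnig (2025) state that it is asymptotically Fréchet or Gumbel. We show that these laws apply only to $k=1$, and derive the limits for larger sets in fully refitted multiple regression. For constant $k$, the limit is a sum of $k$ Poisson points. For growing $k=o(N)$, it is normal or stable, at any rate of growth. This includes sets so large that the error of influence functions far exceeds the sampling noise. For Gaussian data, we also obtain the limits when the number of features is proportional to $N$. The results yield asymptotically exact tests and a confidence interval without tuning parameters.

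## 1 Introduction

Published regression findings can depend on a tiny share of the sample (Broderick et al., 2020; Kuschnig et al., 2021). Every dataset has a most influential set, however. Its influence can only be interpreted against the distribution that random sampling would produce.

Konrad and Kuschnig (2025) posed the problem of finding this distribution. Their Theorem 1 states a Fréchet limit for constant-size sets under polynomial tails. Their Corollary 1 and Theorem 2 state Gumbel limits for light tails and for growing sets. Later work treats neighboring questions:

- Azar et al. (2025) bound the order of maximal influence for sub-Gaussian data, also in high dimensions.
- Cui (2026) describes the high-dimensional distribution of leave-one-out influences.
- Konrad and Kuschnig (2026a) approximate the influence of constant-size sets by a sum of scores, under a stability assumption on residualized inputs.
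- Konrad and Kuschnig (2026b) develop normal inference for deleted shares that stay away from zero, with finite score variance and controls that are not refitted.

None of these later results gives the limit law of fully refitted influence for a vanishing share.

We derive this law. For small sets, maximal influence is close to the sum of the $k$ largest scores, whose behavior is classical (Csörgő and Mason, 1986; Csörgő et al., 1991). For larger sets, that approximation is off by many standard deviations, and the exact problem is a nonconvex search over subsets. We show that the nonlinear part of this search shifts the center of the distribution and leaves its fluctuations unchanged. Table 1 summarizes the outcome.

| Set size | Score tail | Konrad and Kuschnig (2025) | This paper |
|---|---|---|---|
| constant | index $\xi$ | Fréchet | $\sum_{j\le k}\Gamma_j^{-1/\xi}$ |
| constant | Gumbel domain | Gumbel | $-\sum_{j\le k}\log\Gamma_j$ |
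| growing | Gumbel domain or $\xi\ge2$ | Gumbel | normal |
| growing | $\xi<2$, $\xi\ne1$ | not covered | $\xi$-stable |

*Table 1: Limits of normalized maximal influence. The $\Gamma_j$ are the arrival times of a unit-rate Poisson process.*

**Contributions.**

1. **Constant-size sets.** We derive the limit without independence between features and residuals. It is an extreme value distribution (EVD) exactly when $k=1$ (Theorem 1).
2. **Growing sets.** We prove normal and stable limits for every growing $k=o(N)$, with an explicit center (Theorem 2). This needs neither a density nor a unique optimal deletion.
3. **Many features.** For Gaussian data, we obtain the limits for constant and growing $k=o(N)$ with up to $(1-\epsilon)N$ features (Theorem 3).

**Outline.** Section 2 sets up the problem, Section 3 presents the results, and Section 4 works through examples. Sections 5 and 6 discuss and conclude. Complete proofs of the theorems are in the Appendix.

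## 2 Preliminaries and Background

### 2.1 Formal Problem Statement

Let $(X_i,Y_i)$, $i\in[N]$, be independent copies of $(X,Y)\in\mathbb R^P\times\mathbb R$. Write $\hat\theta$ for the least-squares estimate and $\hat\theta_{-\mathbb S}$ for the estimate without the observations in $\mathbb S$. All $P$ coefficients are refitted.

**Definition (Maximal Influence).** For a contrast $c\neq0$, let
$$\Delta(\mathbb S)=c'(\hat\theta-\hat\theta_{-\mathbb S}),\qquad \Delta^{\max}=\max_{|\mathbb S|=k}\Delta(\mathbb S).$$

We set $\Delta(\mathbb S)=0$ if a Gram matrix is singular. Under our assumptions, the probability that this occurs for any $\mathbb S$ tends to zero. Throughout, $\alpha=k/N\to0$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Research Question.** Which law does $\Delta^{\max}$ approach after centering and scaling?

### 2.2 First-order vs. Exact Influence

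Let $\Sigma=\mathbb E[XX']$ be finite and invertible. Let $\theta=\Sigma^{-1}\mathbb E[XY]$ if $XY$ is integrable, and let $\theta$ be any fixed vector otherwise. Define
$$R=Y-X'\theta,\qquad V=XR,\qquad W=c'\Sigma^{-1}V.$$
The *score* $W$ is the usual influence function.

For a function $f$ of $(X,Y)$, let $f_{(1)}\ge\dots\ge f_{(N)}$ be its ordered sample values, and let $T_k(f)=\sum_{j\le k}f_{(j)}$. A *deletion rule* is a function $w(X,Y)\in[0,1]$ with $\mathbb Ew=\alpha$. For integrable $f$, put $\mu(f)=\sup_w\mathbb E[wf]$. Then (Rockafellar and Uryasev, 2000)
$$T_k(f)=\min_t\Big\{kt+\sum_i(f_i-t)_+\Big\},\qquad \mu(f)=\min_t\big\{\alpha t+\mathbb E(f-t)_+\big\}.\tag{1}$$
The minima are attained at $f_{(k)}$ and at the $(1-\alpha)$-quantile of $f$. In particular, $\mathbb ET_k(f)\le N\mu(f)$.

The first-order value of maximal influence in the population is $\mu(W)$ (cf. Broderick et al., 2020). The largest *exact* change in the population coefficient is, for integrable $V$ and small $\alpha$,
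$$\delta(\alpha)=\sup_w\;c'\big(\Sigma-\mathbb E[wXX']\big)^{-1}\mathbb E[wV].$$

### 2.3 Extreme Value Theory

Let $U(t)$ be the $(1-1/t)$-quantile of $W$. Put $h_\gamma(x)=(x^\gamma-1)/\gamma$, with $h_0=\log$. We always assume that $W$ lies in a maximum domain of attraction. That is, for some $\gamma\in\mathbb R$ and $a(t)>0$,
$$\frac{U(tx)-U(t)}{a(t)}\to h_\gamma(x)\qquad(t\to\infty,\ x>0).\tag{2}$$
We use Karamata's theorem, Potter's bounds, and three standard consequences of (2) (de Haan and Ferreira, 2006, Chapters 1–2 and Appendix B).

- **(E1)** The function $a$ is regularly varying with index $\gamma$. The case $\gamma>0$ means that $\mathbb P(W>x)$ is regularly varying with index $-\xi=-1/\gamma$. We then take $a=\gamma U$.
- **(E2)** If $1+\gamma x>0$, then $t\,\mathbb P(W>U(t)+xa(t))\to(1+\gamma x)^{-1/\gamma}$, read as $e^{-x}$ for $\gamma=0$.
- **(E3)** Jointly for finitely many $j$, $(W_{(j)}-U(N))/a(N)\xrightarrow{d}E_j:=h_\gamma(1/\Gamma_j)$.

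### 2.4 Setting

Except in Theorem 3, the law of $(X,Y)$ is fixed and satisfies one of two assumptions.

**Assumption 1 (Polynomial tails).** We have $\gamma>0$ and $\mathbb P(|X|+|V|>x)=O(\mathbb P(W>x))$ as $x\to\infty$. If $\gamma\in\{1/2,1\}$, then also $\mathbb E|X|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

**Assumption 2 (Moments).** For some $\nu\ge2$, we have $\mathbb E|X|^{2\nu}+\mathbb E|V|^\nu<\infty$ and $\gamma>1/\nu-1/2$.

Both allow intercepts, heteroskedasticity and misspecification. Assumption 1 formalizes the premise of Konrad and Kuschnig (2025) that the score inherits the heaviest tail. It holds in their three simulation designs with $t(5)$ variables. Assumption 2 covers their Normal–Normal design, as well as bounded data with $\gamma>-1/2$.

## 3 Proposed Approach

Exact influence is a sum of scores plus a nonlinear function of the deleted moments. Our main tool bounds the sampling error of any such maximum by the sampling errors of *linear* problems.

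**Proposition 1.** Let $W$ be integrable, let $\zeta$ be an integrable $\mathbb R^d$-valued function of $(X,Y)$, and let $\psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. Define
$$\hat M=\max_{|\mathbb S|=k}\Big\{\sum_{i\in\mathbb S}W_i+\psi\Big(\sum_{i\in\mathbb S}\zeta_i\Big)\Big\},\qquad M=\sup_w\big\{N\mathbb E[wW]+\psi(N\mathbb E[w\zeta])\big\},$$
and $D(u)=T_k(W+u'\zeta)-N\mu(W+u'\zeta)$. For every sample,
$$\inf_{|u|\le1}D(u)-(d+2)\max_i|\zeta_i|\;\le\;\hat M-M\;\le\;\sup_{|u|\le1}D(u).$$

*Proof.* For compact convex sets $\mathcal K_1,\mathcal K_2\subset\mathbb R\times\mathbb R^d$, let $H_j(u)=\max_{(y,z)\in\mathcal K_j}(y+u'z)$. For $(y,z)\in\mathcal K_1$, the minimax theorem gives
$$\min_{(\tilde y,\tilde z)\in\mathcal K_2}\{y-\tilde y+|z-\tilde z|\}=\max_{|u|\le1}\{y+u'z-H_2(u)\}\le\max_{|u|\le1}\{H_1(u)-H_2(u)\}.$$
Since $\psi$ is 1-Lipschitz,
$$\max_{\mathcal K_1}\{y+\psi(z)\}-\max_{\mathcal K_2}\{y+\psi(z)\}\le\max_{|u|\le1}\{H_1(u)-H_2(u)\}.$$
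Apply this in both orders to
$$\hat{\mathcal K}=\Big\{\sum_iw_i(W_i,\zeta_i):w\in[0,1]^N,\ \sum_iw_i=k\Big\}$$
and to the closure of $\{N\mathbb E[w\,(W,\zeta)]:w\text{ a deletion rule}\}$. Their functions $H$ are $T_k(W+u'\zeta)$ and $N\mu(W+u'\zeta)$. Hence $\max_{\hat{\mathcal K}}\{y+\psi(z)\}-M$ lies between $\inf D$ and $\sup D$. This proves the upper bound.

For the lower bound, we round. The weights representing a point of $\hat{\mathcal K}$ form a polytope, cut from the cube by $d+2$ linear equations. A vertex has at most $d+2$ fractional coordinates, and these sum to an integer $m$. Round up the $m$ of them with the largest $W_i$, and round down the rest. This does not decrease $y$, and it moves $z$ by at most $(d+2)\max_i|\zeta_i|$. ∎

The two convex sets are scaled zonoid trimmed regions (Koshevoy and Mosler, 1997), and the rounding is of Shapley–Folkman type. For a single ratio, Konrad and Kuschnig (2026a) reduce the search to a one-parameter family of top-$k$ problems. Proposition 1 needs no such structure, because it controls the sampling error without solving the search.

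### 3.1 Constant-size Sets

**Theorem 1 (Limit for constant-size sets).** Let $k$ be constant, and let Assumption 1 or 2 hold. Then
$$\frac{N\Delta^{\max}-kU(N)}{a(N)}\xrightarrow{d}\sum_{j=1}^kE_j.$$
In particular, $N\Delta^{\max}/U(N)\xrightarrow{d}\sum_{j\le k}\Gamma_j^{-1/\xi}$ when $\gamma=1/\xi>0$. The limit is an EVD if and only if $k=1$.

*Proof sketch.* Lemma 1 gives $N\Delta^{\max}=T_k(W)+o_p(a(N))$, so (E3) applies. Lemma 2 rules out all three EVD families for $k\ge2$. The full proof is in Appendix A1.

By the convergence of types theorem, no other centering and scaling produces an EVD for $k\ge2$. The limit does have the tail index $\xi$ predicted by Konrad and Kuschnig (2025).

### 3.2 Growing Sets

Define the threshold, the scale, and the centered sum of excesses by
$$q=U(N/k),\qquad s_N^2=\sum_{j=1}^ka(N/j)^2,\qquad \Xi=\sum_{i=1}^N\big\{(W_i-q)_+-\mathbb E(W-q)_+\big\}.$$

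**Theorem 2 (Limit for growing sets).** Let $k\to\infty$ and $k=o(N)$.

**(a)** Let Assumption 2 hold, or let Assumption 1 hold with $\gamma<1$ and $\mathbb E|X|^4<\infty$. Then
$$N\{\Delta^{\max}-\delta(\alpha)\}=\Xi+o_p(s_N).\tag{3}$$
If $\gamma\le1/2$, as is always the case under Assumption 2, then
$$\frac{N\{\Delta^{\max}-\delta(\alpha)\}}{s_N}\xrightarrow{d}\mathcal N\Big(0,\frac{2}{1-\gamma}\Big).$$
If $1/2<\gamma<1$, then $N\{\Delta^{\max}-\delta(\alpha)\}/U(N)$ converges to the mean-zero stable law with Lévy density $\xi x^{-\xi-1}$ on $(0,\infty)$.

**(b)** Under Assumption 1 with $\gamma>1$, $N\Delta^{\max}/U(N)$ converges to the positive stable law of $\sum_{j\ge1}\Gamma_j^{-\gamma}$.

*Proof sketch.* For (a), we write $N\Delta^{\max}$, up to a negligible error, as $\hat M$ in Proposition 1. Here $\zeta$ is a small rescaling of $(V,XX')$, and $M=N\delta(\alpha)$. Lemmas 3 and 4 show that $D(u)=\Xi+o_p(s_N)$ uniformly in $u$, and Lemma 5 gives the law of $\Xi$. In (b), a first-order approximation suffices. The full proof is in Appendix A2.

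None of these limits is Gumbel. Equation (3) says that the scores determine the fluctuations, while the center $\delta(\alpha)$ requires the exact formula.

### 3.3 Many Features

When $P$ is comparable to $N$, the Gram matrix no longer approaches $\Sigma$ and leverages no longer vanish. We treat this regime for Gaussian data by a different argument.

Let $\mathbf X$ be the design matrix, $\mathbf r$ the residual vector, $n=N-P$, and $L=\log(N/k)$. We measure influence in units of the classical standard error:
$$\mathcal D=\frac{\sqrt n\,\Delta^{\max}}{\mathrm{se}},\qquad \mathrm{se}^2=c'(\mathbf X'\mathbf X)^{-1}c\;\frac{|\mathbf r|^2}{n}.$$
Let $W^0$ be the product of two independent standard normals, and let $U_0(t)$ be its $(1-1/t)$-quantile. Its density is $K_0(|x|)/\pi\sim e^{-|x|}/\sqrt{2\pi|x|}$. Its hazard rate therefore tends to one, and (2) holds with $\gamma=0$ and $a\equiv1$.

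**Theorem 3 (Limits with many features).** Let $X\sim\mathcal N(0,\Sigma)$ and $R\sim\mathcal N(0,\sigma^2)$ be independent, where $P,\Sigma,\theta,c$ and $\sigma>0$ may depend on $N$. Suppose $k=o(N)$ and $kL^9=o(n)$.

**(a)** If $k$ is constant, then $\mathcal D-kU_0(N)\xrightarrow{d}-\sum_{j\le k}\log\Gamma_j$.

**(b)** If $k\to\infty$, then $(\mathcal D-b_N)/\sqrt{2k}\xrightarrow{d}\mathcal N(0,1)$. Here $b_N$ is the median of $\mathcal D$, which depends only on $(N,P,k)$. If $k^2L^3=o(n)$, it may be replaced by $N\mu(W^0)$.

*Proof sketch.* By invariance, $\mathcal D$ is a function of a random rotation. We subtract a top-$k$ sum and apply the Poincaré inequality to the difference. The maximizers of the two problems nearly coincide, so the leading parts of their gradients cancel. The full proof is in Appendix A3.

If $P\le(1-\epsilon)N$ for a fixed $\epsilon>0$, then $kL^9=o(n)$ holds for every $k=o(N)$. The theorem also allows $P/N\to1$.

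### 3.4 Implementation

The unknown scales can be removed using the ordered leave-one-out influences $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$.

**Corollary 1.** **(a)** In the setting of Theorem 1, fix $m>k+1$. Then
$$\mathcal T:=\frac{\Delta^{\max}-k\Delta_{(k+1)}}{\Delta_{(k+1)}-\Delta_{(m)}}\xrightarrow{d}\frac{\sum_{j\le k}(E_j-E_{k+1})}{E_{k+1}-E_m}.$$
If $F_\gamma$ is the distribution function of the limit and $\hat\gamma\xrightarrow{p}\gamma$, then $1-F_{\hat\gamma}(\mathcal T)$ is asymptotically uniform.

**(b)** Under Assumption 2 with $\gamma<1/2$, and for any $k\to\infty$ with $k=o(N)$,
$$\frac{\Delta^{\max}-\delta(\alpha)}{\big\{\sum_{j\le k}(\Delta_{(j)}-\Delta_{(k)})^2\big\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix A2. Part (a) gives a $p$-value for excessive influence, in the manner of fixed-$k$ tail inference (Müller and Wang, 2017). Part (b) gives a confidence interval for $\delta(\alpha)$ without estimating a tail index. One can compare this interval with the value implied by a reference model.

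## 4 Examples

The following calculations are analytical; we report no experiments.

**Where first-order centering fails.** Let $P$ be fixed, let $(X,R)$ be standard Gaussian, and let $c$ select the first feature $X^{(1)}$. Then $s_N=\sqrt k$, and $\mu(W)$, $\mu(|V|)$ and $\mu(|X|^2)$ are all of order $\alpha L$. For small $\alpha$,
$$\mu(W)^2\le\delta(\alpha)-\mu(W)\le2\mu(|X|^2)\,\mu(|V|).$$
The upper bound follows from $\|(I-A)^{-1}-I\|\le2\|A\|$ for $\|A\|\le1/2$. For the lower bound, take $w=\mathbf 1\{W>q\}$. Then $\mathbb E[wV]=\mu(W)c$ and $\mathbb E[wXX']$ is diagonal. By symmetry, its first entry is $\mathbb E[w((X^{(1)})^2+R^2)/2]\ge\mu(W)$.

The first-order center is thus off by a multiple of $k^{3/2}L^2/N$ standard deviations. It can replace $\delta(\alpha)$ in Theorem 2 if and only if
$$k=o\big(N^{2/3}(\log N)^{-4/3}\big).$$

**The cost of a Gumbel null.** Suppose the limit is normal, and a Gumbel law is matched to its mean and variance. The Gumbel 1% critical value lies 3.14 standard deviations above the mean. The resulting test has asymptotic size of about 0.09%.

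**The boundary $\gamma=-1/2$.** Let $X\equiv1$ and $c=1$, and let $R$ be bounded with $\gamma<-1/2$, for example uniform. With $\bar R$ the sample mean, $(N-k)\Delta^{\max}=T_k(R)-k\bar R$. For constant $k$, we have $T_k(R)=kU(\infty)+o_p(N^{-1/2})$. The sample mean therefore dominates and the limit is normal. So the constant $-1/2$ in Assumption 2 cannot be lowered.

## 5 Discussion

Maximal influence is a maximum over $\binom Nk$ sets, which suggests an EVD. These sets overlap heavily, however, and their maximum behaves like a sum of extreme scores. Extreme value theory describes the summands, and the theory of sums describes the total.

**Practical Recommendations.** Fréchet and Gumbel tests are asymptotically justified for single observations. For a few observations, Corollary 1(a) supplies the reference distribution. For larger sets, the reference value should come from the exact formula $\delta(\alpha)$, since a first-order center can make clean Gaussian data look excessively influenced.

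**Limitations and Future Work.** Theorem 2 leaves out the boundary index $\xi=1$. Its part (a) needs four moments of $X$, as does Lemma 1 of Konrad and Kuschnig (2025). Theorem 3 is restricted to Gaussian data, and we have no closed form for its center when $k$ is large. Finally, our results concern the exact maximum, which can be hard to compute in high dimensions (Moitra and Rohatgi, 2023).

## 6 Conclusion

Maximal influence converges to a sum of Poisson points for constant-size sets, and to a normal or stable law for growing sets. These laws replace the Fréchet and Gumbel limits whenever more than one observation is deleted, and they give tests for most influential sets the correct asymptotic level.

## A1 Lemmata for Constant-size Sets

Multiplying $X$ and $c$ by $\Sigma^{-1/2}$ leaves $\Delta$ and $W$ unchanged. After also rescaling $c$, we assume $\Sigma=I$ and $|c|=1$ in A1 and A2. Define
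$$\hat G=\frac1N\sum_iX_iX_i',\quad \bar V=\frac1N\sum_iV_i,\quad A_{\mathbb S}=\frac1N\sum_{i\in\mathbb S}X_iX_i',\quad C_{\mathbb S}=\frac1N\sum_{i\in\mathbb S}V_i.$$
Since $\hat\theta-\theta=\hat G^{-1}\bar V$ and $\hat\theta_{-\mathbb S}-\theta=(\hat G-A_{\mathbb S})^{-1}(\bar V-C_{\mathbb S})$, we have
$$\Delta(\mathbb S)=c'(\hat G-A_{\mathbb S})^{-1}(C_{\mathbb S}-A_{\mathbb S}\hat G^{-1}\bar V).$$
This is Proposition 1 of Konrad and Kuschnig (2025).

For $|\mathbb S|\le k$, we have $|A_{\mathbb S}|\le\hat\lambda:=T_k(|X|^2)/N$ and $|C_{\mathbb S}|\le\hat\rho:=T_k(|V|)/N$. Because $\mathbb E\hat\lambda\le\mu(|X|^2)\to0$, the event $\|\hat G-I\|+\hat\lambda\le1/2$ has probability tending to one. On this event, for all $|\mathbb S|\le k$,
$$|\Delta(\mathbb S)-c'C_{\mathbb S}|\le2(\|\hat G-I\|+\hat\lambda)\hat\rho+4\hat\lambda|\bar V|,\tag{4}$$
$$|\Delta(\mathbb S)-c'(I-A_{\mathbb S})^{-1}C_{\mathbb S}|\le4\|\hat G-I\|\hat\rho+4\hat\lambda|\bar V|.\tag{5}$$

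**Lemma 1 (First-order error).** For constant $k$, the error
$$\max_{|\mathbb S|\le k}\Big|N\Delta(\mathbb S)-\sum_{i\in\mathbb S}W_i\Big|$$
is $o_p(U(N))$ under Assumption 1 and $o_p(N^{1/\nu-1/2})$ under Assumption 2. Under Assumption 1 with $\gamma>1$, the first bound holds for every $k=o(N)$.

*Proof.* Under Assumption 2, both $N\hat\rho$ and $N\hat\lambda$ are $o_p(N^{1/\nu})$, and both $\|\hat G-I\|$ and $|\bar V|$ are $O_p(N^{-1/2})$. The claim follows from (4).

Under Assumption 1, $\max_i(|X_i|+|V_i|)=O_p(U(N))$. By (4), it remains to show $\hat\lambda N|\bar V|=o_p(U(N))$.

- If $\gamma<1/2$, then $N|\bar V|=O_p(\sqrt N)$. Also $\sqrt N\hat\lambda\le k\max_i|X_i|^2/\sqrt N=o_p(U(N))$, because $\max_i|X_i|=o_p(\sqrt N)$.
- If $\gamma\in\{1/2,1\}$, the Marcinkiewicz–Zygmund strong law gives $N|\bar V|=O_p(N^\eta U(N))$ for every $\eta>0$. The extra moment gives $\hat\lambda=O_p(N^{-\epsilon/(2+\epsilon)})$.
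- If $1/2<\gamma<1$, Karamata's theorem gives $N\mathbb E[|V|^2;|V|\le U(N)]=O(U(N)^2)$ and $N\mathbb E[|V|;|V|>U(N)]=O(U(N))$. Since $\mathbb EV=0$, we get $N|\bar V|=O_p(U(N))$.
- If $\gamma>1$, then for fixed $K\ge1$ we have $N\mathbb E[|V|;|V|\le KU(N)]=O(U(N))$ and $\limsup_NN\mathbb P(|V|>KU(N))=O(K^{-1/\gamma})$. So $\sum_i|V_i|=O_p(U(N))$. This bounds both $N|\bar V|$ and $N\hat\rho$, for every $k$. ∎

**Lemma 2 (Type of the limit).** The law of $\sum_{j\le k}E_j$ is an EVD if and only if $k=1$.

*Proof.* The variable $E_1$ has the standard EVD with index $\gamma$. Let $k\ge2$. In each case below, the support leaves only one candidate family.

If $\gamma>0$, then $T=\sum_{j\le k}\Gamma_j^{-\gamma}$ has lower endpoint zero. Since $\mathbb P(\Gamma_2^{-\gamma}>x)=O(x^{-2/\gamma})$, we have $\mathbb P(T>x)\sim x^{-1/\gamma}$. The only Fréchet law with this endpoint and tail is that of $\Gamma_1^{-\gamma}$. But $T>\Gamma_1^{-\gamma}$ almost surely.

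If $\gamma=0$, recall that $(\Gamma_j/\Gamma_k)_{j<k}$ are uniform order statistics independent of $\Gamma_k$. The sum therefore has moment generating function $\Gamma(k-kt)(1-t)^{1-k}/\Gamma(k)$. Its first pole has order $k$, whereas that of a Gumbel law is simple.

If $\gamma<0$, then $T=\sum_{j\le k}\Gamma_j^{|\gamma|}$ would satisfy $\mathbb P(T>x)=\exp\{-(x/b)^\beta\}$ for some $b,\beta>0$. The bounds $\Gamma_k^{|\gamma|}\le T\le k\Gamma_k^{|\gamma|}$ force $\beta=k/|\gamma|$ as $x\to0$, and $\beta=1/|\gamma|$ as $x\to\infty$. This is a contradiction. ∎

**Proof of Theorem 1.** By (E1), both errors in Lemma 1 are $o_p(a(N))$. Hence $N\Delta^{\max}=T_k(W)+o_p(a(N))$. Apply (E3) and Lemma 2. ∎

## A2 Lemmata for Growing Sets

Let $k\to\infty$ with $k=o(N)$, and abbreviate $a=a(N/k)$. The terms of $s_N^2$ with $k/2\le j\le k$ show that $\sqrt k\,a=O(s_N)$.

**Lemma 3 (Small tilts).** Let $W$ be integrable, and let $\zeta$, which may depend on $N$, satisfy
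$$e_N:=\mathbb E\Big(\sum_i|\zeta_i|^2\Big)^{1/2}=o(s_N),\qquad \mathbb P(|\zeta|>\eta a)=o(\alpha)\ \text{ for all }\eta>0.\tag{6}$$
Then $\sup_{|u|\le1}|D(u)-\Xi|=o_p(s_N)$ and $W_{(k)}=q+o_p(a)$.

*Proof.* Fix a small $\eta>0$. Let $\mathcal I=[q-\eta a,q+\eta a]$ and $f_u=W+u'\zeta$. For all $|u|\le1$,
$$\{f_u>q+\eta a\}\subset\mathcal E_+:=\{W>q+\eta a/2\}\cup\{|\zeta|>\eta a/2\},$$
$$\{f_u>q-\eta a\}\supset\mathcal E_-:=\{W>q-\eta a/2\}\setminus\{|\zeta|>\eta a/2\}.$$
By (E2) and (6), $\lim\mathbb P(\mathcal E_+)/\alpha<1<\lim\mathbb P(\mathcal E_-)/\alpha$. By Chebyshev's inequality, with probability tending to one, fewer than $k$ observations fall in $\mathcal E_+$ and more than $k$ fall in $\mathcal E_-$.

On this event, the $k$th largest value and the $(1-\alpha)$-quantile of every $f_u$ lie in $\mathcal I$. This proves the claim about $W_{(k)}$. It also lets us restrict both minima in (1) to $\mathcal I$, so
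$$\sup_{|u|\le1}|D(u)-\Xi|\le Z:=\sup_{|u|\le1,\,t\in\mathcal I}\Big|\sum_i\{g_{u,t}(X_i,Y_i)-\mathbb Eg_{u,t}\}\Big|,$$
where $g_{u,t}=(f_u-t)_+-(W-q)_+$.

Let $B_i$ indicate that $W_i>q-2\eta a$ or $|\zeta_i|>\eta a$. For small $\eta$ and large $N$, we have $\mathbb EB_i\le2\alpha$. If $B_i=0$, both positive parts in $g_{u,t}$ vanish. Thus
$$g_{u,t}(X_i,Y_i)=\varphi_i\big(B_i(u'\zeta_i+q-t)\big),\qquad\varphi_i(x)=(W_i-q+x)_+-(W_i-q)_+.$$
Each $\varphi_i$ is 1-Lipschitz and vanishes at zero. For such functions and independent random signs $\varepsilon_i$, the contraction inequality states that
$$\mathbb E\sup_x\Big|\sum_i\varepsilon_i\varphi_i(x_i)\Big|\le2\,\mathbb E\sup_x\Big|\sum_i\varepsilon_ix_i\Big|$$
over any bounded set of vectors $x$ (Ledoux and Talagrand, 1991, Theorem 4.12). Together with symmetrization, it gives
$$\mathbb EZ\le4\,\mathbb E\Big|\sum_i\varepsilon_iB_i\zeta_i\Big|+4\eta a\,\mathbb E\Big|\sum_i\varepsilon_iB_i\Big|\le4e_N+4\eta a\sqrt{2k}.$$
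Divide by $s_N$, let $N\to\infty$, and then let $\eta\to0$. ∎

**Lemma 4 (Size of the tilt).** Let $\lambda=\mu(|X|^2)$ and $\rho=\mu(|V|)$. In the setting of Theorem 2(a), every fixed multiple of $\zeta=(\lambda V,\rho XX')$ satisfies (6).

*Proof.* Condition (6) is invariant under fixed multiples. If $f\ge0$ and $\mathbb Ef^\nu<\infty$, Hölder's inequality gives $\mu(f)\le\alpha^{1-1/\nu}\mu(f^\nu)^{1/\nu}=o(\alpha^{1-1/\nu})$.

Under Assumption 2, (E1) gives $a\ge\alpha^{1/2-1/\nu}$ for large $N$. Hence $\mathbb E|\zeta|^2=o(\alpha^{2-2/\nu})=o(\alpha a^2)$. The two parts of (6) follow from Jensen's and Chebyshev's inequalities.

Under Assumption 1, we have $a=\gamma q$ and $\lambda=o(\sqrt\alpha)$. Tail domination and regular variation show that the $(1-1/t)$-quantile $U_V(t)$ of $|V|$ is $O(U(t))$. By Karamata's theorem,
$$\rho=\int_0^\alpha U_V(1/v)\,dv=O(\alpha q).$$
Represent $|V_i|$ in law as $U_V(1/v_i)$ with independent uniform $v_i$. Split the observations according to $v_i>\alpha$, $1/N<v_i\le\alpha$, and $v_i\le1/N$. This gives
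$$\mathbb E\Big(\sum_i|V_i|^2\Big)^{1/2}\le\sqrt N\,U_V(1/\alpha)+\Big(\sum_{j\le k}U_V(N/j)^2\Big)^{1/2}+N\int_0^{1/N}U_V(1/v)\,dv.$$
The last term is $O(U(N))$, so the right side is $O(\sqrt Nq+s_N)$. Therefore
$$e_N=O\big(\lambda\sqrt Nq+\lambda s_N+\rho\sqrt N\big)=o(s_N).$$
Finally, $\mathbb P(\lambda|V|>\eta a/2)=o(\alpha)$ by regular variation, since $\lambda\to0$. Markov's inequality gives $\mathbb P(\rho|X|^2>\eta a/2)=O(\alpha^2)$. ∎

The next lemma is essentially contained in the theory of extreme sums (Csörgő et al., 1991). We prove it in our normalization.

**Lemma 5 (Sums of excesses).** Assume (2). If $\gamma\le1/2$, then $\Xi/s_N\xrightarrow{d}\mathcal N(0,2/(1-\gamma))$. If $1/2<\gamma<1$, then $s_N=O(U(N))$ and $\Xi/U(N)$ converges to the stable law in Theorem 2(a).

*Proof.* In law, $(W_i-q)_+=g(v_i)$, where the $v_i$ are independent uniforms and $g(v)=(U(1/v)-q)\mathbf 1\{v\le\alpha\}$. A variable that vanishes outside an event of probability $\alpha$ has squared mean at most $\alpha$ times its second moment. Variances below are therefore asymptotic to second moments.

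*Case $\gamma<1/2$.* Fix $\beta$ with $\max(\gamma,0)<\beta<1/2$. For $x\in(0,1)$, (2) gives $g(\alpha x)/a\to h_\gamma(1/x)$. Summing $U(2t)-U(t)=O(a(t))$ over dyadic scales and using Potter's bounds gives $g(\alpha x)/a=O(x^{-\beta})$ uniformly. By dominated convergence,
$$N\mathbb Eg^r\sim ka^r\int_0^1h_\gamma(1/x)^r\,dx\qquad(2\le r<1/\beta).\tag{7}$$
For $r=2$, the integral is $2/\{(1-\gamma)(1-2\gamma)\}$. Potter's bounds also give $s_N^2\sim ka^2/(1-2\gamma)$. Lyapunov's theorem applies by (7) with some $r>2$.

*Case $\gamma=1/2$.* Here $4s_N^2=\sum_{j\le k}U(N/j)^2$. For fixed $m$, the terms with $j\le m$ sum asymptotically to $U(N)^2\sum_{j\le m}1/j$. Those with $j\ge k/m$ sum asymptotically to $kq^2\log m$. As $m$ is arbitrary, $U(N)+\sqrt kq=o(s_N)$.

The contribution of $g(v_i)\mathbf 1\{v_i\le1/N\}$ to $\Xi$ is $O(U(N))$ in mean absolute value. The remaining summands are bounded by $U(N)=o(s_N)$. Their second moments sum to $(4+o(1))s_N^2$, because
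$$N\int_{1/N}^\alpha U(1/v)^2\,dv=4s_N^2+O(U(N)^2)$$
and subtracting $q$ from $U(1/v)$ changes the square root of the left side by at most $\sqrt kq$. Lindeberg's theorem applies.

*Case $1/2<\gamma<1$.* Potter's bounds give $s_N=O(U(N))$ and $kq^2=o(U(N)^2)$. Write $(W-q)_+=W_+-\min(W_+,q)$. By Karamata's theorem, $N\mathbb E\min(W_+,q)^2=O(kq^2)$. Hence
$$\Xi=\sum_i\{(W_i)_+-\mathbb EW_+\}+o_p(U(N)).$$
The classical stable limit theorem for nonnegative variables with tail index $\xi\in(1,2)$ gives the claim. ∎

**Proof of Theorem 2.** (a) Fix $K\ge1$ and take $\zeta=5K(\lambda V,\rho XX')$. Write
$$c'(I-A)^{-1}C=c'C+\Psi(C,A).$$
Consider the region $\mathcal R=\{|C|\le K\rho,\ |A|\le K\lambda\}$, with $N$ so large that $K\lambda\le1/2$. On $\mathcal R$,
$$|\Psi(C,A)-\Psi(\tilde C,\tilde A)|\le2K\lambda|C-\tilde C|+4K\rho|A-\tilde A|.$$
So $N\Psi$ is a 1-Lipschitz function of $5KN(\lambda C,\rho A)$ there. By McShane's theorem, it extends to a 1-Lipschitz function $\psi$ on $\mathbb R^d$, where $d=P+P^2$.

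Every pair $(\mathbb E[wV],\mathbb E[wXX'])$ lies in $\mathcal R$. Thus $M=N\delta(\alpha)$ in Proposition 1. By Markov's inequality, the event $\{\hat\rho\le K\rho,\ \hat\lambda\le K\lambda\}$ has probability at least $1-2/K$. On it, every $(C_{\mathbb S},A_{\mathbb S})$ lies in $\mathcal R$. Outside a further event of vanishing probability, (5) then gives
$$|N\Delta^{\max}-\hat M|\le4KN\big(\rho\|\hat G-I\|+\lambda|\bar V|\big)\le2\Big|\sum_i(\zeta_i-\mathbb E\zeta)\Big|.$$
By symmetrization, the right side has mean at most $4e_N$. Also $\mathbb E\max_i|\zeta_i|\le e_N$.

Proposition 1 and Lemmas 3 and 4 now give, for every $\eta>0$,
$$\limsup_N\mathbb P\big(|N\{\Delta^{\max}-\delta(\alpha)\}-\Xi|>\eta s_N\big)\le2/K.$$
Letting $K\to\infty$ proves (3). Lemma 5 gives the limits.

(b) Lemma 1 gives $N\Delta^{\max}=T_k(W)+o_p(U(N))$. With probability tending to one, $W_{(k)}>0$, so that $T_m(W)\le T_k(W)\le\sum_i(W_i)_+$ for fixed $m$. After division by $U(N)$, the lower bound converges in law to $\sum_{j\le m}\Gamma_j^{-\gamma}$ by (E3). The upper bound converges in law to $\sum_{j\ge1}\Gamma_j^{-\gamma}$ (LePage et al., 1981). Let $m\to\infty$. ∎

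**Proof of Corollary 1.** (a) Lemma 1 gives $N\Delta_{(j)}=W_{(j)}+o_p(a(N))$, so the convergence follows from (E3). The limit has a continuous law, as one sees by conditioning on $\Gamma_{k+1},\dots,\Gamma_m$. It is also almost surely continuous in $\gamma$. Pólya's theorem gives $\sup_x|F_{\hat\gamma}(x)-F_\gamma(x)|\xrightarrow{p}0$, and uniformity follows.

(b) Lemma 1 for singletons gives $\max_j|N\Delta_{(j)}-W_{(j)}|=o_p(N^{1/\nu-1/2})$. This is $o_p(a)$, since $N^{1/\nu-1/2}\le\alpha^{1/2-1/\nu}\le a$ for large $N$. Moreover, $W_{(k)}=q+o_p(a)$, and $O_p(k)$ scores exceed $q$. The triangle inequality yields
$$N\Big\{\sum_{j\le k}(\Delta_{(j)}-\Delta_{(k)})^2\Big\}^{1/2}=\Big\{\sum_i(W_i-q)_+^2\Big\}^{1/2}+o_p(\sqrt k\,a).$$
By (7) with some $r>2$, the weak law for triangular arrays gives $s_N^{-2}\sum_i(W_i-q)_+^2\xrightarrow{p}2/(1-\gamma)$. Apply Theorem 2 and Slutsky's lemma. ∎

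## A3 Proof for Many Features

We prove Theorem 3 in five steps.

**Step 1: Reduction to a random rotation.** Let $\ell=\mathbf X(\mathbf X'\mathbf X)^{-1}c$, and let $\mathbf M$ be the projection onto the residual space. The deletion formula (Cook and Weisberg, 1982) reads
$$\Delta(\mathbb S)=\ell_{\mathbb S}'\mathbf M_{\mathbb{SS}}^{-1}\mathbf r_{\mathbb S},\qquad \mathrm{se}=|\ell||\mathbf r|/\sqrt n.$$
The triple $(\ell/|\ell|,\mathbf r/|\mathbf r|,\mathbf M)$ consists of a unit vector in the kernel of a rank-$n$ projection, a unit vector in its range, and the projection itself. The orthogonal group acts transitively on such triples, and the law of our triple is invariant.

Up to equality in law, we may therefore take the two vectors to be the last and first columns of a Haar matrix $O$. We take $\mathbf M=O_nO_n'$, where $O_n$ holds the first $n$ columns. Flipping the second column changes nothing, so $O$ may be taken Haar on $SO(N)$.

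Let $x$ and $y$ be $\sqrt N$ times the last and first columns. Let $B_{\mathbb S}$ consist of the rows of $\sqrt{N/n}\,O_n$ indexed by $\mathbb S$. Then
$$\mathcal D=\max_{|\mathbb S|=k}x_{\mathbb S}'(B_{\mathbb S}B_{\mathbb S}')^{-1}y_{\mathbb S},$$
whose law depends only on $(N,P,k)$. In this section, put
$$W_i=x_iy_i,\qquad W(\mathbb S)=\sum_{i\in\mathbb S}W_i,\qquad\omega_i=x_i^2+y_i^2,\qquad\Omega=T_k(\omega).$$

**Step 2: Independent scores.** Take $\tau_1,\tau_2\ge0$ and $\tau_3$ independent of each other and of $O$, with $N\tau_1^2\sim\chi^2_N$, $N\tau_2^2\sim\chi^2_{N-1}$ and $\tau_3\sim\mathcal N(0,1/N)$. By Gram–Schmidt, $\tau_1x$ and $\tau_2y+\tau_3x$ are independent standard Gaussian vectors. Their coordinatewise products $W_i^0$ are independent copies of $W^0$, and
$$|W_i^0-W_i|\le\vartheta\omega_i,\qquad\vartheta=|\tau_1\tau_2-1|+|\tau_1\tau_3|,\qquad\mathbb E\vartheta=O(N^{-1/2}).\tag{8}$$
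Since $\tau_1^2\omega_i\sim\chi_2^2$, Jensen's inequality gives $\mathbb Ee^{\omega_i/4}\le2$. Hence $\mathbb P(\omega_i>8L+t)\le2\alpha^2e^{-t/4}$, and
$$\mathbb E\sum_i(\omega_i-8L)_+^r=o(k)\quad(r=1,2),\qquad\mathbb E\Omega^2=O(k^2L^2).\tag{9}$$
The last bound uses $\Omega^2\le2(8kL)^2+2k\sum_i(\omega_i-8L)_+^2$. It follows that
$$T_k(W)-T_k(W^0)=O_p(kL/\sqrt N)=o_p(\sqrt k).$$
For constant $k$, the limit of $T_k(W^0)$ is given by (E3). For growing $k$, Lemmas 3 and 5 with $\zeta=0$ give
$$\{T_k(W^0)-N\mu(W^0)\}/\sqrt{2k}\xrightarrow{d}\mathcal N(0,1).$$
It thus suffices to show that $\mathcal D-T_k(W)$ is within $o_p(\sqrt k)$ of a deterministic sequence, which is zero if $k^2L^3=o(n)$. Asymptotic normality then allows us to center at the median.

**Step 3: Small sets.** For a fixed unit vector $u$ and $0<t<1$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\mathbb P\big(|(N/n)u'\mathbf Mu-1|>t\big)\le2e^{-nt^2/12}.$$
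Take a union bound over all $\binom Nk$ sets, using for each a $1/4$-net of its unit sphere with at most $9^k$ points. This yields
$$\kappa:=\max_{|\mathbb S|=k}\|B_{\mathbb S}B_{\mathbb S}'-I\|=O_p\big(\sqrt{kL/n}\big).$$
When $\kappa\le1/2$, we have $|\mathcal D-T_k(W)|\le\kappa\Omega$. This is $o_p(\sqrt k)$ if $k^2L^3=o(n)$.

That condition holds whenever $k\le L^3$, and in particular for constant $k$. Passing to subsequences, we may now assume $k>L^3$.

**Step 4: A variance bound.** Put $\epsilon=L^{-4}$, so that $\kappa=o_p(\epsilon)$. Let $\phi(t)$ be $1/t-1$ clipped to $[-\epsilon,\epsilon]$, with $\phi(0)=\epsilon$. Define
$$F(O)=\max_{|\mathbb S|=k}\big\{W(\mathbb S)+x_{\mathbb S}'\phi(B_{\mathbb S}B_{\mathbb S}')y_{\mathbb S}\big\}-\max_{|\mathbb J|=k}W(\mathbb J).$$
With probability tending to one, $F=\mathcal D-T_k(W)$. We will show that $\operatorname{Var}F=o(k)$.

For symmetric matrices $A,\tilde A$ with orthonormal eigenpairs $(a_i,u_i)$ and $(\tilde a_j,\tilde u_j)$,
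$$|f(A)-f(\tilde A)|^2=\sum_{i,j}\{f(a_i)-f(\tilde a_j)\}^2(u_i'\tilde u_j)^2.$$
So a scalar Lipschitz constant carries over to the Frobenius norm. For $\epsilon\le1/2$, the function $t\mapsto\phi(t^2)$ is 4-Lipschitz. Applying it to the symmetric matrix with zero diagonal blocks and off-diagonal blocks $B,B'$ shows that $B\mapsto\phi(BB')$ is 4-Lipschitz.

Let $|\nabla F|(O)=\limsup_{\tilde O\to O}|F(\tilde O)-F(O)|/|\tilde O-O|$. Both maxima in $F$ run over finitely many continuous functions. Hence the maximizers at any sufficiently close $\tilde O$ are also maximizers at $O$. For such a pair $(\mathbb S,\mathbb J)$, the terms in $\mathbb S\cap\mathbb J$ cancel from $W(\mathbb S)-W(\mathbb J)$. Therefore
$$|\nabla F|\le\sqrt N\Big\{\sqrt Q+\epsilon\sqrt\Omega+\frac{2\Omega}{\sqrt n}\Big\},\qquad Q=\max_{(\mathbb S,\mathbb J)\text{ maximizers}}\ \sum_{i\in\mathbb S\triangle\mathbb J}\omega_i.$$
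For Lipschitz $F$, Haar measure on $SO(N)$ satisfies $\operatorname{Var}F\le C_0N^{-1}\mathbb E|\nabla F|^2$ with an absolute constant $C_0$. This Poincaré inequality follows from the logarithmic Sobolev inequality in Meckes (2019, Theorem 5.16). With (9), we obtain
$$\operatorname{Var}F=O\big(\mathbb EQ+\epsilon^2kL+k^2L^2/n\big)=O(\mathbb EQ)+o(k).$$

**Step 5: The maximizers nearly coincide.** The clipped term is at most $\epsilon\Omega/2$ in absolute value. Together with (8), this shows that any maximizer $\mathbb S$ of either problem satisfies
$$T_k(W^0)-\sum_{i\in\mathbb S}W_i^0\le(\epsilon+2\vartheta)\Omega.\tag{10}$$
Let $\mathbb J^0$ index the $k$ largest $W_i^0$. Put $q=U_0(N/k)$, $\eta=L^{-3/2}$, and $Z(t)=\#\{i:W_i^0>t\}$.

Pair the indices $i\in\mathbb S\setminus\mathbb J^0$ with the indices $j\in\mathbb J^0\setminus\mathbb S$. Each pair contributes $W_j^0-W_i^0\ge0$ to the left side of (10). It contributes at least $\eta$ unless $W_i^0>q-\eta$ or $W_j^0\le q$. There are at most $(Z(q-\eta)-k)_+$ exceptions of the first kind and $(k-Z(q))_+$ of the second. Hence, for all maximizers at once,
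$$|\mathbb S\setminus\mathbb J^0|\le\frac{(\epsilon+2\vartheta)\Omega}{\eta}+|Z(q-\eta)-k|+|Z(q)-k|.$$
The counts are binomial, and the hazard rate of $W^0$ is bounded in the tail. The right side therefore has mean
$$O\big((L^{-4}+N^{-1/2})kL^{5/2}+k\eta+\sqrt k\big)=O(kL^{-3/2}),$$
where we used $L\le\log N$ and $k>L^3$.

Since $|\mathbb S\triangle\mathbb J|\le2|\mathbb S\setminus\mathbb J^0|+2|\mathbb J\setminus\mathbb J^0|$, it follows from (9) that
$$\mathbb EQ\le8L\cdot O(kL^{-3/2})+\mathbb E\sum_i(\omega_i-8L)_+=o(k).$$
Thus $\mathcal D-T_k(W)=\mathbb EF+o_p(\sqrt k)$, which completes the proof by Step 2. ∎
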